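# Softmax Graph Embeddings: Landscape Analysis and Exact Recovery in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk, InfoNCE and weight-tied softmax models embed $n$ items in $\mathbb R^d$ by minimizing a non-convex loss. Little is known about their local minima when $d\ll n$. For tied embeddings with an output bias, we prove that on every graph all local minima are global once $d$ reaches the number of nontrivial transition eigenvalues above the weight decay. One dimension fewer does not suffice. For DeepWalk and InfoNCE with weight decay and a norm bound, we prove that $d\ge k$ suffices on graphs with $k$ well-mixed clusters. Finally, we consider the symmetric stochastic block model. There, $k$-means applied to any local minimum of either loss recovers all labels down to the information-theoretic threshold, for every fixed window length. The landscape results follow from a first-order bound on the rank of the embedding plus the number of negative eigenvalues of its dual certificate.

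## I. Introduction

Many representation learning methods start from a distribution over related pairs: vertices that co-occur on a random walk, two augmentations of an image, or neighboring words. They assign a vector to each item and predict one member of a pair from the other through a softmax of inner products. Examples are DeepWalk [2], InfoNCE [3] and weight-tied output layers [4]. The loss is convex in the matrix of inner products, but it is optimized over low-dimensional factors of that matrix.

Two questions have remained open. First, in what dimension are all local minima global? Second, do the resulting embeddings recover communities whenever this is statistically possible? Harker and Bhaskara [5] explicitly ask for tight recovery guarantees for DeepWalk on block models.

We approach both questions with an idea of Behnia and Thrampoulidis [1], who studied the supervised contrastive loss. They exchange two embeddings of the same class and use monotonicity to show that stationary points collapse each class. Collapse bounds the rank, and a spare dimension turns local optimality into a certificate for a convex relaxation. Our setting has no labels, and typically no two vertices are interchangeable. We show that the spectrum of the graph can replace the classes in this argument.

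### A. Related Works

**Graph embeddings.** One line of work replaces the loss by a truncated singular value decomposition of a log-co-occurrence matrix [7], for which exact recovery guarantees are available [8]. Davison, Morgan and Ward [6] study global minimizers of a norm-constrained negative-sampling loss. They obtain a vanishing fraction of errors at degree $\gg\log n$. Harker and Bhaskara [5] analyze early-stopped gradient descent on the softmax loss, with $d=1$ and polynomial degree, and prove approximate recovery. A recent analysis of link-prediction pretraining [9] gives weak consistency on dense graphs and leaves logarithmic degree open.

**Low-rank landscapes.** Rank-deficient local minima of factored convex problems are global [10], [11]. For a general convex loss this is used with $d$ of order $n$, as in [12]. Smaller dimensions suffice when they exceed the rank of the solution times a function of the condition number [13]. The spectral contrastive loss [14] is a special case that reduces to principal component analysis.

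**Exact recovery.** The threshold for $k$ communities is due to Abbe and Sandon [15]. For two communities, a factored semidefinite program has a benign landscape near this threshold [16]. Our recovery proof combines the leave-one-out method [17] with the comparison of objective values used in algorithmic stability [18].

### B. Contributions

We first show that the tied softmax with a bias has no spurious local minima when $d\ge r_\lambda$, the number of nontrivial eigenvalues above the weight decay $\lambda\ge0$. This holds for every graph, with no conditioning or spectral gap assumption. The bound is sharp for every value $r_\lambda\ge2$.

We then treat DeepWalk and InfoNCE on clustered graphs. On block models of logarithmic degree, every local minimum in dimension $d\ge k$ is global and attains the exact recovery threshold. This part requires weight decay and a norm bound. The former may be an arbitrarily small constant and the latter an arbitrarily large one.

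**Notations.** Embeddings are the rows of a matrix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The number of negative eigenvalues of $S$ is $n_-(S)$, and $J=I-\mathbf 1\mathbf 1^\top/n$.

## II. Problem Setup

Let $C$ be a symmetric nonnegative $n\times n$ matrix whose entries sum to one. Assume that $\pi=C\mathbf 1$ is positive, and set $D=\operatorname{diag}(\pi)$ and $T=D^{-1}C$. We write $\|X\|_\pi^2=\sum_i\pi_i|x_i|^2$, and use $\|\cdot\|_{\pi\to\pi}$ for the induced operator norm.

The transition matrix $T$ has real eigenvalues $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{n-1}$, where $\theta_0$ belongs to $\mathbf 1$. Define
$$r_\lambda=\#\{j\ge1:\theta_j>\lambda\}.$$

Given $X,Y\in\mathbb R^{n\times d}$, a bias $\beta\in\mathbb R^n$ and a positive probability vector $\nu$, put
$$Z_{ij}=x_i^\top y_j+\beta_j,\qquad N_i=\sum_j\nu_je^{Z_{ij}},\qquad Q_{ij}=\frac{\nu_je^{Z_{ij}}}{N_i},\qquad P=DQ.$$
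Up to a constant, the regularized cross-entropy between $T$ and $Q$ is
$$L=\sum_i\pi_i\log N_i-\sum_{i,j}C_{ij}Z_{ij}+\frac\lambda2\big(\|X\|_\pi^2+\|Y\|_\pi^2\big).\tag{1}$$
We minimize (1) in three settings.

| Model | Embeddings | Bias | $\nu$ | Constraint |
|---|---|---|---|---|
| Tied with bias (TB) | $X=Y$ | free | $\pi$ | none |
| InfoNCE (NCE) | $X=Y$ | $0$ | $\pi$ | row norms $\le R$ |
| DeepWalk (DW) | $X,Y$ separate | $0$ | uniform | row norms $\le R$ |

Let $H=X$ in the tied models, and let $H$ stack $X$ above $Y$ in DW.

**Remark 1.** In TB, the map $(H,\beta)\mapsto(H-\mathbf 1m^\top,\beta+Hm)$ preserves $Q$. When $\lambda=0$ it also preserves $L$, and we then translate the point under study so that $\pi^\top H=0$. When $\lambda>0$, stationary points are centered automatically (Appendix A).

### A. The Convex Program

The loss is a jointly convex function of $G=HH^\top$ and $\beta$. Dropping the restriction $\operatorname{rank}G\le d$ gives
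$$\min L(G,\beta)\quad\text{subject to}\quad G\succeq0,\quad G_{ii}\le R^2,\tag{2}$$
with $R=\infty$ in TB and $\beta=0$ in the other models.

Give the norm constraints multipliers $\pi_i\mu_i$ in NCE, and $\pi_i\mu_i/2$ and $\pi_i\mu_i'/2$ in DW. In TB set $\mu=0$. Write $D_\mu=D(\lambda I+\operatorname{diag}\mu)$. The gradient of the Lagrangian with respect to $G$ is
$$S=\frac{P+P^\top}2-C+D_\mu\quad\text{(tied)},\qquad S=\frac12\begin{bmatrix}D_\mu&P-C\\(P-C)^\top&D_{\mu'}\end{bmatrix}\quad\text{(DW)}.$$

**Definition 1.** A feasible point is *stationary* if $SH=0$ for nonnegative multipliers supported on the active constraints. In TB we also require $\nabla_\beta L=P^\top\mathbf 1-\pi=0$. A stationary point is a *second-order point* if the Lagrangian has nonnegative curvature in all directions tangent to the active constraints.

The gradients of the active constraints are linearly independent, so every local minimum is a second-order point [19, Theorems 12.1 and 12.5].

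### B. Modeling Choices

**Full softmax.** As in [5], the normalizer sums over all items. For InfoNCE this is the limit of infinitely many negatives.

**Free embeddings.** DeepWalk trains a lookup table, so its embeddings are free variables. For a neural encoder, this is the unconstrained features model used in [1].

**Norm bounds.** We constrain embeddings to a ball, as in [1], [6]. Our results do not cover normalization to the sphere.

## III. Results

We first bound $\operatorname{rank}H+n_-(S)$ at stationary points. We then deduce the landscape theorem, and finally describe the global solutions on block models.

### A. Low Rank at Stationary Points

**Lemma 1.** *For every $C$ and every $\lambda\ge0$, each stationary point of TB satisfies*
$$\operatorname{rank}H+n_-(S)\le r_\lambda.$$

Stationarity in the bias makes the two marginals of $P$ equal, which forces $P$ to be symmetric. Then $P$ is a symmetric rescaling of the kernel $e^{h_i^\top h_j}$, so it is positive semidefinite. These are standard properties of Sinkhorn scaling; see [20] for its use in embeddings. Here they imply that the nonlinear term contributes only positively to $S$. Each dimension of $H$ and each negative direction of $S$ then requires an eigenvalue of $T$ above $\lambda$.

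Without the bias, or without tying, this positivity can fail. We use instead a quantitative form of the exchange argument of [1]. Fix a partition of the items into $k$ clusters, and let $\Pi$ be $\pi$-weighted averaging within clusters. Set
$$\varepsilon=\|(I-\Pi)T\|_{\pi\to\pi},\qquad\rho=\max_j\nu_j/\pi_j.$$

**Lemma 2.** *Let $\lambda>0$. Each stationary point of DW or NCE satisfies $\|(I-\Pi)X\|_\pi\le\varepsilon R/\lambda$. If*
$$\varepsilon\big(\lambda+2\rho R^2e^{2R^2}\big)<\lambda^2,\tag{3}$$
*then it also satisfies $\operatorname{rank}H+n_-(S)\le k$.*

Thus the rank bound is exact even though the clusters collapse only approximately.

### B. The Landscape

**Theorem 1 (No spurious local minima).** *Consider either*

1. *TB on any graph, with $\lambda\ge0$ and $d\ge r_\lambda$; or*
2. *DW or NCE, with $\lambda>0$, condition (3) and $d\ge k$.*

*Then every second-order point solves (2). In particular, every local minimum is global, and no embedding of higher dimension has smaller loss. All these points have the same prediction matrix $Q$.*

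The first bound cannot be lowered.

**Theorem 2 (Sharpness).** *For every $r\ge2$ and $\lambda\in[0,1)$, there is a positive matrix $C$ with $r_\lambda=r$ for which TB has a non-global local minimum in dimension $r-1$.*

### C. Proof of Theorem 1

By the lemmas, $\operatorname{rank}H+n_-(S)\le d$. If $\operatorname{rank}H=d$, it follows at once that $S\succeq0$.

Otherwise choose a unit vector $v$ with $Hv=0$. For any $u$, the direction $uv^\top$ is tangent to all norm constraints, and
$$(H+suv^\top)(H+suv^\top)^\top=G+s^2uu^\top.$$
The curvature of the Lagrangian in this direction is $2u^\top Su$. Hence $S\succeq0$ in this case too.

Let $(G',\beta')$ be feasible for (2). Convexity of the Lagrangian, complementary slackness and stationarity in $\beta$ give
$$L(G',\beta')\ge L(G,\beta)+\langle S,G'-G\rangle.$$
Since $SG=0$ and $\langle S,G'\rangle\ge0$, the point solves (2).

Finally, log-sum-exp is strictly convex except along constant vectors. The logits of two solutions therefore differ by a constant in each row, so they give the same $Q$. ∎

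### D. Global Solutions on Block Models

**Definition 2 (Symmetric block model).** Fix $k\ge2$ and $a>b>0$. Split the vertices into communities $V_1,\dots,V_k$ of equal size. Edges appear independently, with probability $a\log n/n$ within a community and $b\log n/n$ between communities.

Let $M$ be the random-walk matrix of the graph, and let $\pi$ be proportional to the degrees. Fix a window length $\ell$ and weights $w_1,\dots,w_\ell\ge0$ that sum to one. The DeepWalk co-occurrence matrix, in the limit of many walks [5], has the form $C=DT$ with
$$T=M\phi(M),\qquad\phi(z)=\sum_{s=1}^\ell w_sz^{s-1}.$$
Put $\vartheta=(a-b)/(a+(k-1)b)$ and $\theta_*=\vartheta\phi(\vartheta)$.

**Theorem 3 (Exact recovery at the threshold).** *Fix $0<\lambda<\theta_*$ and $0<R<\infty$, and suppose that*
$$(\sqrt a-\sqrt b)^2>k.$$
*With probability tending to one, the following holds for DW and NCE, all $d\ge k$ and all second-order points.*

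1. *The point is a global minimum.*
2. *Take any $k$ centers whose $k$-means cost on $x_1,\dots,x_n$ is within a fixed factor of optimal. Assigning each vertex to its nearest center gives exactly $V_1,\dots,V_k$.*

If $(\sqrt a-\sqrt b)^2<k$, no algorithm achieves exact recovery with probability tending to one [15]. The embeddings therefore attain the threshold, with no refinement step on the graph.

The proof shows that most embeddings lie near the vertices of a regular simplex. Changing the edges at one vertex changes the loss by only $O(1/n)$. This lets us treat the embeddings of its neighbors as nearly independent of those edges. The stationarity equation then places every vertex closest to the community that contains most of its neighbors.

## IV. Discussion

For the tied softmax with a bias, the spectrum of the data gives a sharp worst-case bound on the dimension needed for a benign landscape. The same quantity bounds the rank of every stationary embedding. For regularized DeepWalk and InfoNCE on block models, local minimization recovers the communities whenever the parameters are above the information-theoretic threshold.

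Several questions remain. We do not know whether a comparable spectral bound holds for InfoNCE on arbitrary graphs. Theorem 3 answers the tight-recovery question of [5] for the regularized objective, but does not describe the unregularized, early-stopped iterates studied there. We also give no convergence rates.

## References

[1] T. Behnia and C. Thrampoulidis, "Supervised contrastive representation learning: Landscape analysis with unconstrained features," ISIT, 2024.

[2] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," KDD, 2014.

[3] A. van den Oord, Y. Li and O. Vinyals, "Representation learning with contrastive predictive coding," arXiv:1807.03748.

[4] O. Press and L. Wolf, "Using the output embedding to improve language models," EACL, 2017.

[5] C. Harker and A. Bhaskara, "Convergence guarantees for the DeepWalk embedding on block models," arXiv:2410.20248.

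[6] A. Davison, S. C. Morgan and O. G. Ward, "Community detection guarantees using embeddings learned by node2vec," arXiv:2310.17712.

[7] J. Qiu et al., "Network embedding as matrix factorization," WSDM, 2018.

[8] Y. Zhang and M. Tang, "A theoretical analysis of DeepWalk and node2vec for exact recovery of community structures in stochastic blockmodels," IEEE TPAMI, 2024.

[9] Y. Chen, Z. Wang and Y. He, "From link prediction to linear community detection: A finite-sample guarantee for graph pretraining," arXiv:2611.15778.

[10] S. Burer and R. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," Math. Program., 2003.

[11] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," SIAM J. Optim., 2010.

[12] T. Laurent, J. von Brecht and X. Bresson, "Feature collapse," arXiv:2305.16162.

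[13] R. Y. Zhang, "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization," arXiv:2207.01789.

[14] J. HaoChen, C. Wei, A. Gaidon and T. Ma, "Provable guarantees for self-supervised deep learning with spectral contrastive loss," NeurIPS, 2021.

[15] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," FOCS, 2015.

[16] A. McRae, P. Abdalla, A. Bandeira and N. Boumal, "Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds," arXiv:2407.13407.

[17] E. Abbe, J. Fan, K. Wang and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," Ann. Statist., 2020.

[18] O. Bousquet and A. Elisseeff, "Stability and generalization," JMLR, 2002.

[19] J. Nocedal and S. Wright, *Numerical Optimization*, Springer, 2006.

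[20] H. Van Assel, T. Vayer, R. Flamary and N. Courty, "SNEkhorn: Dimension reduction with symmetric entropic affinities," NeurIPS, 2023.

[21] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," Ann. Statist., 2015.

## Appendix A. Proof of Lemma 1

We have $P\mathbf 1=P^\top\mathbf 1=\pi$. With $s_i=\beta_i+\log N_i$, we also have $\log P_{ij}-\log P_{ji}=s_j-s_i$. Therefore
$$\sum_{i,j}(P_{ij}-P_{ji})(\log P_{ij}-\log P_{ji})=\sum_{i,j}(P_{ij}-P_{ji})(s_j-s_i)=0.$$
Each term on the left is nonnegative, so $P=P^\top$. It follows that $P_{ij}=\sqrt{P_{ij}P_{ji}}=\gamma_i\gamma_je^{h_i^\top h_j}$ for some $\gamma_i>0$. Expanding the exponential gives
$$u^\top Pu=\sum_{m\ge0}\frac1{m!}\Big|\sum_i\gamma_iu_ih_i^{\otimes m}\Big|^2.\tag{4}$$
Thus $P\succeq0$. By Cauchy–Schwarz, $(\pi^\top u)^2=(\mathbf 1^\top Pu)^2\le u^\top Pu$, so $P-\pi\pi^\top\succeq0$.

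Next, $0=\mathbf 1^\top SH=\lambda\pi^\top H$. Together with Remark 1, this gives $\pi^\top H=0$ for every $\lambda\ge0$. For $u=Hv\ne0$ with $|v|=1$, the term $m=1$ of (4) yields
$$u^\top(P-\pi\pi^\top)u=u^\top Pu\ge\Big(\sum_i\gamma_iu_i^2\Big)^2>0.\tag{5}$$

Let $V$ be the sum of the column space of $H$ and the negative eigenspace of $S$. Since $SH=0$, its dimension is $\operatorname{rank}H+n_-(S)$. For nonzero $u\in V$,
$$u^\top(\lambda D-C+\pi\pi^\top)u=u^\top Su-u^\top(P-\pi\pi^\top)u<0.$$
Indeed, $u^\top Su<0$ unless $u$ lies in the column space of $H$, and in that case (5) applies.

Relative to $D$, the matrix $\lambda D-C+\pi\pi^\top$ has eigenvalues $\lambda$ and $\lambda-\theta_j$ for $j\ge1$. Exactly $r_\lambda$ of them are negative, so $\dim V\le r_\lambda$. ∎

## Appendix B. Proof of Lemma 2

Freeze $Y$ and $N$ at the stationary point, and define the convex function
$$\Psi(x)=\begin{cases}\log\sum_j\nu_je^{x^\top y_j}&\text{(DW)},\\[2pt]\frac12\log\sum_j\pi_je^{x^\top y_j}+\frac12\sum_j\pi_je^{x^\top y_j}/N_j&\text{(NCE)}.\end{cases}$$
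In both models, row $i$ of $SH=0$ reads
$$\nabla\Psi(x_i)+(\lambda+\mu_i)x_i=(TY)_i.\tag{6}$$

Subtract the equations for $i$ and $j$, and take the inner product with $x_i-x_j$. The gradient terms contribute a nonnegative amount by convexity. So do the multiplier terms, because $\mu_i>0$ implies $|x_i|=R\ge|x_j|$. Hence
$$\lambda|x_i-x_j|\le|(TY)_i-(TY)_j|.$$
The variance within a cluster is half the mean squared distance between two independent members. Therefore
$$\lambda\|(I-\Pi)X\|_\pi\le\|(I-\Pi)TY\|_\pi\le\varepsilon R.$$

Write $Q_{ij}=\pi_jq_j(x_i)$, where $q_j(x)=(\nu_j/\pi_j)e^{x^\top y_j}/\sum_l\nu_le^{x^\top y_l}$. On the ball of radius $R$, each $q_j$ is $2\rho Re^{2R^2}$-Lipschitz. We bound the operator norm by the Hilbert–Schmidt norm and use the same variance identity:
$$\|(I-\Pi)Q\|_{\pi\to\pi}\le2\rho Re^{2R^2}\|(I-\Pi)X\|_\pi\le2\rho R^2e^{2R^2}\varepsilon/\lambda.$$
By (3), $\eta:=\|(I-\Pi)(Q-T)\|_{\pi\to\pi}<\lambda$.

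Suppose that $\Pi u=0$. In NCE, $u^\top Su\ge(\lambda-\eta)\|u\|_\pi^2$. In DW, the quadratic form of $S$ at $(u,u')$, with $u'$ arbitrary, is at least
$$\frac\lambda2\big(\|u\|_\pi^2+\|u'\|_\pi^2\big)-\eta\|u\|_\pi\|u'\|_\pi.$$
In both cases $S$ is positive definite on a subspace of codimension $k$. It thus has at most $k$ nonpositive eigenvalues. At least $\operatorname{rank}H$ of them are zero, since $SH=0$. ∎

## Appendix C. Proof of Theorem 2

**The instance.** Index the items by $\{0,1\}^r$. Under $\pi$, let the coordinates be independent, with the first two Bernoulli$(1/3)$ and the rest Bernoulli$(1/2)$. Let $f_1,\dots,f_r$ be the coordinates, standardized to mean zero and variance one. Then $f_1,f_2$ have third moment $\sigma\ne0$, and the others have third moment zero. For small $\tau>0$, set
$$B=f_1f_1^\top+f_2f_2^\top+2\sum_{s\ge3}f_sf_s^\top,$$
$$C^0_{ij}=\pi_i\pi_j\prod_s\big(1+\lambda f_s(i)f_s(j)\big),\qquad C=C^0+\tau DBD.$$
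Since $f_s(i)f_s(j)\ge-1$, the matrix $C$ is positive for small $\tau$, and its marginal is $\pi$.

The products of distinct $f_s$ form an eigenbasis of $T$. Single factors have eigenvalue $\lambda+\tau$ or $\lambda+2\tau$. Products of $m\ge2$ factors have eigenvalue $\lambda^m\le\lambda$. Hence $r_\lambda=r$.

**Expansion of the loss.** Let $F(G)=\min_\beta L(G,\beta)$. The minimum is attained because $L$ is coercive in $\beta$ modulo constants. Let $\mathcal G$ be the set of $K\succeq0$ with $K\pi=0$ and rank at most $r-1$. Write $\mathbb E$ for the average of entrywise expressions under $\pi\otimes\pi$.

At $G=\tau K$ and $\beta=0$, the cumulant expansion gives
$$\sum_i\pi_i\log N_i=\frac{\tau^2}2\mathbb EK^2+\frac{\tau^3}6\mathbb EK^3+O(\tau^4).$$
Because $K$ is centered, $\nabla_\beta L=O(\tau^2)$ there. The Hessian in $\beta$ is uniformly positive definite nearby, modulo constants. Optimizing $\beta$ therefore gains only $O(\tau^4)$. Uniformly on compact subsets of $\mathcal G$,
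$$\frac{F(\tau K)}{\tau^2}+\frac{\mathbb EB^2-1}2=\frac{\langle\lambda D-C^0,K\rangle}\tau+\frac{\mathbb E(K-B)^2-1}2+\frac\tau6\mathbb EK^3+O(\tau^2).\tag{7}$$

The first term on the right is nonnegative, and it vanishes when the range of $K$ lies in the span of the $f_s$. By the Eckart–Young theorem, the second term is nonnegative and vanishes exactly on the curve
$$K_\alpha=z_\alpha z_\alpha^\top+2\sum_{s\ge3}f_sf_s^\top,\qquad z_\alpha=f_1\cos\alpha+f_2\sin\alpha.$$
By independence,
$$\mathbb EK_\alpha^3=\sigma^2(\cos^3\alpha+\sin^3\alpha)^2=\sigma^2\Big(1-\tfrac34\sin^22\alpha+\tfrac14\sin^32\alpha\Big).$$
This has a strict local minimum of value $\sigma^2/2$ at $\alpha=45^\circ$, and it vanishes at $\alpha=135^\circ$. Call the corresponding matrices $K_+$ and $K_-$.

**A spurious minimum.** Choose a compact neighborhood $\mathcal N$ of $K_+$ in $\mathcal G$ within which $K_+$ is the only minimizer of $\mathbb EK^3$ along the curve. Let $K^\tau$ minimize (7) on $\mathcal N$.

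Comparison with $K_+$ shows that the first two terms at $K^\tau$ are $O(\tau)$, and that $\mathbb E(K^\tau)^3\le\sigma^2/2+O(\tau)$. Hence $K^\tau\to K_+$. For small $\tau$, it is therefore a local minimizer on $\mathcal G$. The value of (7) there is at least $\tau\sigma^2/12-o(\tau)$, while at $K_-$ it is $O(\tau^2)$.

Centering $H$ is continuous and does not increase $F$, by Remark 1. A factor $H\in\mathbb R^{n\times(r-1)}$ of $\tau K^\tau$, with its optimal bias, is thus a non-global local minimum of TB. ∎

## Appendix D. Proof of Theorem 3

Constants may depend on $a,b,k,\lambda,R,\phi$ and the $k$-means approximation factor. All estimates are uniform in the vertex, the dimension and the second-order point.

**Step 1: The graph.** Let $A$ be the adjacency matrix. Let $\bar A$ be the block matrix of edge probabilities, with its diagonal filled in. With probability $1-o(1)$:

- $\|A-\bar A\|=O(\sqrt{\log n})$;
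- all degrees are $O(\log n)$;
- for some constant $\delta>0$, each vertex has at least $\delta\log n$ more neighbors in its own community than in any other.

The first bound is [21, Theorem 5.2], which applies to independent edges with probabilities $O(\log n/n)$. The second is a Chernoff bound. For the third, apply the exponential Markov inequality with parameter $s=\frac12\log(a/b)$. A given vertex and competing community fail with probability at most
$$n^{s\delta-(\sqrt a-\sqrt b)^2/k+o(1)},$$
which is $o(1/n)$ for small $\delta$. Call the intersection of these events $\mathcal E$. The estimates below hold on $\mathcal E$.

Form $A^{(i)}$ by replacing row and column $i$ of $A$ with those of $\bar A$. Let $W$ be $A$ or any $A^{(i)}$, and define $\pi,M,T,C$ and the loss $L_W$ from $W$. We have $\|W-\bar A\|\le\|A-\bar A\|$, and the degrees $\Delta_j$ of $W$ are $\Theta(\log n)$.

Let $\bar\Delta$ be the row sum of $\bar A$. Then $\sum_j(\Delta_j-\bar\Delta)^2=O(n\log n)$, so
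$$\pi_j=\Theta(1/n),\qquad\|\pi-\mathbf 1/n\|_1=o(1).$$

Let $\Gamma_{jl}$ equal $k-1$ within communities and $-1$ between them. The matrix $E=\Gamma/n$ is the orthogonal projector onto centered vectors that are constant on communities. Put
$$\bar M=\mathbf 1\mathbf 1^\top/n+\vartheta E,\qquad\bar T=\mathbf 1\mathbf 1^\top/n+\theta_*E.$$
With $\Delta=\operatorname{diag}(\Delta_j)$,
$$M-\bar M=\Delta^{-1}(W-\bar A)+(\bar\Delta\Delta^{-1}-I)\bar M.$$
The first term is $o(1)$ in operator norm, and the second is $o(1)$ in Frobenius norm. Hence $\|M-\bar M\|$ and $\|T-\bar T\|$ are $o(1)$.

For the partition into communities, $(I-\Pi)\bar T=0$. So $\varepsilon=o(1)$ and $\rho=O(1)$, and (3) holds for large $n$. By Theorem 1, every second-order point of $L_A$ solves (2). This proves the first claim.

For each $i$, fix a solution of (2) for $L_{A^{(i)}}$, chosen as a function of $A^{(i)}$ alone. We mark the associated objects with $(i)$.

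**Step 2: Approximation by a simplex.** Let $\bar L$ be the loss with transition matrix $\bar T$ and uniform $\pi,\nu$. Since $\sum_{j,l}C_{jl}Z_{jl}=\sum_j\pi_jx_j^\top(TY)_j$, Step 1 gives $\sup|L_W-\bar L|=o(1)$ on the feasible set.

On that set $Q_{jl}=\Theta(1/n)$. For both $L_W$ and $\bar L$, the second derivative along a change $\dot Z$ of the logits is therefore
$$\sum_j\pi_j\operatorname{Var}_{l\sim Q_{j\cdot}}(\dot Z_{jl})\ge2c_0\|\dot ZJ\|_F^2/n^2\tag{8}$$
for a constant $c_0>0$.

The row softmax of $t\Gamma$ is $\mathbf 1\mathbf 1^\top/n+\psi(t)E$, where $\psi(t)=(e^{kt}-1)/(e^{kt}+k-1)$. Let $t>0$ be the largest number with $\psi(t)\le\theta_*-\lambda$ and $(k-1)t\le R^2$. Put $\bar\lambda=\theta_*-\psi(t)\ge\lambda$. Then either $\bar\lambda=\lambda$ or $(k-1)t=R^2$.

Let $\bar L_*$ be the value of $\bar L$ at the feasible point with $X=Y$ and $XX^\top=t\Gamma$. The gradient of the cross-entropy in $Z$ there is $-\bar\lambda E/n$. By (8),
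$$\bar L-\bar L_*\ge\frac{c_0}{n^2}\|(Z-t\Gamma)J\|_F^2-\frac{\bar\lambda}n\langle X,EY\rangle+\frac\lambda{2n}\big(\|X\|_F^2+\|Y\|_F^2\big)+(\bar\lambda-\lambda)R^2.$$
Since $\|X\|_F^2+\|Y\|_F^2\le2nR^2$, the last three terms sum to at least
$$\frac{\bar\lambda}{2n}\Big(\|E(X-Y)\|_F^2+\|(I-E)X\|_F^2+\|(I-E)Y\|_F^2\Big).$$

At a minimizer of $L_W$ we have $\bar L-\bar L_*\le o(1)$. Consequently,
$$\|X-EX\|_F^2+\|Y-EX\|_F^2=o(n).\tag{9}$$
It follows that $Z$ is within $o(n)$ in Frobenius norm of $(EX)(EX)^\top$, which is unchanged by multiplication with $J$. Let $m_c$ be the common row of $EX$ on $V_c$. We conclude that
$$\|Z-t\Gamma\|_F=o(n),\qquad m_c^\top m_{c'}=t(k\mathbf 1_{c=c'}-1)+o(1).\tag{10}$$

**Step 3: Stability.** From now on, unmarked objects belong to $A$. Let $\xi_j$ be the $\ell_1$ distance between row $j$ of $M$ and row $j$ of $M^{(i)}$. Then $\xi_i\le2$, and $\xi_j\le2|A_{ij}-\bar A_{ij}|/\Delta_j$ for $j\ne i$. Thus $|\xi|\le\|\xi\|_1=O(1)$. Also,
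$$\|\pi-\pi^{(i)}\|_1\le2\|A-A^{(i)}\|_1/\|A\|_1=O(1/n).$$
Telescoping the powers of $M$ and using $\pi^\top M=\pi^\top$ gives
$$\|C-C^{(i)}\|_1\le\|\pi-\pi^{(i)}\|_1+\ell\sum_j\pi_j\xi_j=O(1/n).$$

Hence $\sup|L_A-L_{A^{(i)}}|=O(1/n)$ on the feasible set. The solution for $A^{(i)}$ is therefore within $O(1/n)$ of optimal for $L_A$. By (8) and first-order optimality in (2),
$$\|(Z-Z^{(i)})J\|_F^2=O(n).\tag{11}$$

**Step 4: Averages over neighborhoods.** Fix $c\ne c'$, and put
$$\chi=\mathbf 1_{V_c}-\mathbf 1_{V_{c'}},\qquad u=Y(m_c-m_{c'})=\frac knZ^\top\chi,\qquad g=\phi(M)u-tk\phi(\vartheta)\chi.$$
Define $u^{(i)}$ and $g^{(i)}$ in the same way from $A^{(i)}$. All four vectors have bounded entries.

By (10), both $u$ and $u^{(i)}$ are within $o(\sqrt n)$ of $tk\chi$. Their means are therefore $o(1)$. Since $\bar M\chi=\vartheta\chi$, we also get $|g^{(i)}|=o(\sqrt n)$.

By (11), $|J(u-u^{(i)})|=O(1)$. Telescoping with $|(M-M^{(i)})v|\le|\xi|\,\|v\|_\infty$ gives $|(\phi(M)-\phi(M^{(i)}))u^{(i)}|=O(1)$. Thus $g-g^{(i)}$ is a vector of Euclidean norm $O(1)$ plus $o(1)\mathbf 1$. By Cauchy–Schwarz,
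$$|(Mg)_i|\le\frac1{\Delta_i}\sum_jA_{ij}|g_j^{(i)}|+O\Big(\frac1{\sqrt{\log n}}\Big)+o(1).\tag{12}$$

There is a deterministic sequence $\eta_n\to0$ such that $\mathcal E$ implies $\|g^{(i)}\|_1\le\eta_nn$. This last event depends only on $A^{(i)}$, which is independent of row $i$ of $A$. Condition on any such $A^{(i)}$, without conditioning on $\mathcal E$. For each fixed $s>0$,
$$\mathbb E\exp\Big(s\sum_jA_{ij}|g_j^{(i)}|\Big)\le\exp\Big(\frac{a\log n}n\sum_j\big(e^{s|g_j^{(i)}|}-1\big)\Big)=n^{o(1)}.$$
The sum therefore exceeds $(3/s)\log n$ with probability at most $n^{-3+o(1)}$.

Take a union bound over $i,c,c'$. Since $s$ is arbitrary, (12) gives $\|Mg\|_\infty=o(1)$ with probability $1-o(1)$. The neighbor margin in Step 1 now yields a constant $\delta'>0$ such that
$$(Tu)_i=tk\phi(\vartheta)(M\chi)_i+o(1)\ge\delta'\qquad\text{for all }i\in V_c.\tag{13}$$

**Step 5: Every vertex has a margin.** Fix $i\in V_c$. We have $\nabla\Psi(x_i)=\sum_j\omega_{ij}e^{x_i^\top y_j}y_j$, where
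$$\omega_{ij}=\frac{\nu_j}{N_i}\quad\text{(DW)},\qquad\omega_{ij}=\frac{\pi_j}2\Big(\frac1{N_i}+\frac1{N_j}\Big)\quad\text{(NCE)}.$$
All $N_j$ lie in $[e^{-R^2},e^{R^2}]$. By (10), their mean absolute deviation from a common constant is $o(1)$. Hence $\sum_j|\omega_{ij}-\omega_i/n|=o(1)$ for some $\omega_i=\Theta(1)$. Moreover $\mu_i=O(1)$, by (6) and the fact that $|x_i|=R$ whenever $\mu_i>0$.

Write $z=x_i^\top m_c$ and $z'=x_i^\top m_{c'}$. Take the inner product of (6) with $m_c-m_{c'}$. Using (9), (10) and (13),
$$t\omega_i(e^z-e^{z'})+(\lambda+\mu_i)(z-z')\ge\delta'-o(1).$$
The left side is at most a constant times $\max(z-z',0)$. So $z-z'$ is bounded below by a positive constant. Since $|m_c|^2-|m_{c'}|^2=o(1)$, there is a constant $\delta''>0$ with
$$|x_i-m_{c'}|^2-|x_i-m_c|^2\ge\delta''\qquad\text{for all }i\in V_c,\ c'\ne c.\tag{14}$$

**Step 6: Clustering.** By (9), the optimal $k$-means cost is $o(n)$. The same is true of the cost of the chosen set of centers $\mathcal C$. For each $c$,
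$$\frac nk\operatorname{dist}(m_c,\mathcal C)^2\le2\sum_{i\in V_c}\Big(|x_i-m_c|^2+\operatorname{dist}(x_i,\mathcal C)^2\Big)=o(n).$$
By (10), the $m_c$ are separated by a constant. The $k$ centers can therefore be matched to them with error $o(1)$. By (14), every vertex is nearest to the center matched to its own community. ∎
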